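# The Cost of Decomposition for Linearly Constrained Variational Inequalities under Monotonicity or the Minty Condition on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian decomposition methods solve a variational inequality over $S=\{x\in\mathcal X: Ax=b\}$ without projecting onto $S$. Their iterates are infeasible, and their analysis normally requires monotonicity on all of $\mathcal X$. We determine the cost of decomposition when monotonicity, or the Minty condition, holds on $S$ alone. We assume that the problem is solvable, the mapping is Lipschitz on $\mathcal X$, and the constraints satisfy a linear error bound with constant $\kappa$. In the monotone case, a new method reaches KKT residual $\varepsilon$ with $O(\kappa\varepsilon^{-1}\log^2(\kappa/\varepsilon))$ products with $A$ and $A^\top$. In the Minty case, $O(\kappa\varepsilon^{-3})$ products suffice. For deterministic methods in high dimension, with $\kappa\ge5$ and $\varepsilon$ small, the first bound is optimal up to its logarithmic factor and the second up to a constant. With projections onto $S$, the two cases need only $O(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$ steps. Thus decomposition preserves the exponent in the first case and raises it by one in the second.

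**Keywords:** Decomposition method; Variational inequality; Minty condition; Error bound; Oracle complexity.

**AMS Subject Classification:** 90C33, 90C60, 65K15

## 1 Introduction

Given a closed convex set $S\subset\mathbb R^n$ and a mapping $f$, the problem VI$(f,S)$ asks for $x^*\in S$ with

$$(x-x^*)^\top f(x^*)\ge0,\quad\forall x\in S. \tag{1}$$

We consider feasible sets of the form

$$S=\{x\in\mathcal X: Ax=b\},\qquad A\in\mathbb R^{m\times n}, \tag{2}$$

where projecting onto $\mathcal X$ is easy and projecting onto $S$ is not. The decomposition method of Gabay and Mercier [2,3] moves the equation into the mapping by means of a multiplier $y$. Sui and Liu [1] made its subproblem strongly monotone. With scalar parameters $\rho,\beta>0$, their predictor finds $\tilde x^k\in\mathcal X$ and $\tilde y^k$ from

$$(x-\tilde x^k)^\top\{f(\tilde x^k)-A^\top[y^k-\beta(Ax^k-b)]+\rho(\tilde x^k-x^k)\}\ge0,\quad\forall x\in\mathcal X, \tag{3}$$

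$$\tilde y^k=y^k-\beta(A\tilde x^k-b). \tag{4}$$

They asked how the next iterate should be formed from such information, and proposed two corrections.

Problem (1) involves $f$ only on $S$, but the analysis in [1] needs monotonicity on $\mathcal X$. The difference matters. Stable population games, for example, are defined by monotonicity on the set of feasible populations [4], and a cost model may be monotone only within its capacity limits.

Methods that project onto $S$ need monotonicity hypotheses only there. They reach residual $\varepsilon$ in $O(\varepsilon^{-1})$ steps for monotone problems [5,6], and in $O(\varepsilon^{-2})$ steps under the Minty condition [7]. Can a decomposition method do as well?

We answer this question in both cases, under the assumptions of Section 2. There $L$ is a Lipschitz constant, $D$ bounds the size of a solution, and $\kappa$ is the constant in an error bound for (2). Put $\Gamma=LD/\varepsilon$. A *product* is one multiplication by $A$ or $A^\top$.

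| Hypothesis on $S$ | Evaluations of $f$ | Products and projections onto $\mathcal X$ | Lower bound on products |
|---|---|---|---|
| Monotone | $O(\Gamma\log^2(2\kappa\Gamma))$ | $O(\kappa\Gamma\log^2(2\kappa\Gamma))$ | $\Omega(\kappa\Gamma)$ |
| Minty | $O(\Gamma^2)$ | $O(\kappa\Gamma^3)$ | $\Omega(\kappa\Gamma^3)$ |

The upper bounds do not depend on the dimension. The lower bounds hold for deterministic methods in sufficiently high dimension, when $\kappa\ge5$ and $\Gamma$ exceeds an absolute constant. They allow exact solution of (3) with any $\rho>L$, and so cover every deterministic correction of that predictor. The main results are the upper bound in the first row and the lower bound in the second.

Recent primal-dual methods for constrained variational inequalities [8,9] still use monotonicity at infeasible points. Rockafellar [10] treats problems in which a large quadratic penalty restores monotonicity, but no such penalty need exist here (Remark 2.1). For polyhedral $\mathcal X$, an inner loop can approximate the projection onto $S$ at a linear rate. That rate, however, is governed by the optimality system of the projection problem rather than by $\kappa$.

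Lower bounds of order $1/\varepsilon$ for affinely constrained convex problems are due to Ouyang and Xu [11], and our monotone lower bound is a variant of theirs. For nonconvex minimization over bounded convex sets with a Slater point, $\tilde O(\varepsilon^{-5/2})$ steps suffice [12], a smaller exponent than the one we prove necessary under the Minty condition. We know of no earlier nearly optimal decomposition method under monotonicity on $S$ alone, and no earlier cubic lower bound for Minty problems.

Section 2 gives the assumptions and basic estimates. Section 3 presents and analyzes two methods. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean, $P_{\mathcal K}$ is the projection onto a closed convex set $\mathcal K$, and $\mathcal N(x)$ is the normal cone of $\mathcal X$ at $x$. We use that projections are nonexpansive and that $z-P_{\mathcal X}[z]\in\mathcal N(P_{\mathcal X}[z])$. We write $t_+=\max\{t,0\}$.

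**Definition.**

a) $f$ is *monotone on $S$* if $(x-x')^\top(f(x)-f(x'))\ge0$ for all $x,x'\in S$.

b) $x^*\in S$ satisfies the *Minty condition* if $(x-x^*)^\top f(x)\ge0$ for all $x\in S$.

If $f$ is monotone, or merely pseudomonotone, on $S$, every solution of (1) satisfies the Minty condition.

**Assumptions.**

- (A1) $\mathcal X$ is closed and convex, $0\in\mathcal X$, $\|A\|\le1$, and $f$ is $L$-Lipschitz on $\mathcal X$.
- (A2) For some $\kappa\ge1$, $\operatorname{dist}(x,S)\le\kappa\|Ax-b\|$ for all $x\in\mathcal X$.
- (A3) Problem (1) has a solution $x^*$ with $\|x^*\|\le D$ and $\|f(x^*)\|\le LD$.

The conditions $0\in\mathcal X$ and $\|A\|\le1$ are normalizations. When $S\neq\emptyset$, (A2) holds for every polyhedral $\mathcal X$ [13], including the orthants and boxes considered in [1].

For $x\in\mathcal X$, define the KKT residual

$$\operatorname{res}(x,y)=\max\big\{\operatorname{dist}\big(0,\,f(x)-A^\top y+\mathcal N(x)\big),\ \kappa L\|Ax-b\|\big\}. \tag{5}$$

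The weight on the second term ensures that $\operatorname{dist}(x,S)\le\operatorname{res}(x,y)/L$. Throughout, $0<\varepsilon\le LD$, so that $\Gamma\ge1$.

**Lemma 2.1.** Under (A1)–(A3), there is $y^*$ with $\|y^*\|\le\kappa LD$ and $0\in f(x^*)-A^\top y^*+\mathcal N(x^*)$.

**Proof.** For $x\in\mathcal X$, (1) and (A2) give

$$(x-x^*)^\top f(x^*)\ge(x-P_S[x])^\top f(x^*)\ge-\kappa LD\|Ax-b\|.$$

Thus $x^*$ minimizes $f(x^*)^\top x+\kappa LD\|Ax-b\|$ over $\mathcal X$. The optimality condition of this problem is the assertion. ∎

**Lemma 2.2.** Under (A1) and (A2), if $f$ is monotone on $S$, then for all $x,x'\in\mathcal X$,

$$(x-x')^\top(f(x)-f(x'))\ge-2\kappa L\big(\|Ax-b\|+\|Ax'-b\|\big)\|x-x'\|. \tag{6}$$

**Proof.** Let $\bar x=P_S[x]$ and $\bar x'=P_S[x']$. The left side equals

$$\begin{aligned}&(x-x')^\top\big[(f(x)-f(\bar x))-(f(x')-f(\bar x'))\big]\\&+\big[(x-\bar x)-(x'-\bar x')\big]^\top(f(\bar x)-f(\bar x'))+(\bar x-\bar x')^\top(f(\bar x)-f(\bar x')).\end{aligned}$$

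The last term is nonnegative. Each of the other two is at least $-L(\|x-\bar x\|+\|x'-\bar x'\|)\|x-x'\|$. Now apply (A2). ∎

**Remark 2.1.** The loss in (6) can cause divergence. Identify $\mathcal X=\mathbb R^4$ with $\mathbb C^2$, impose the constraint $x_2=0$, and take

$$f(x)=(i\omega x_1+ix_2,\ x_1),\qquad 0<\omega\le1.$$

This mapping is $2$-Lipschitz and monotone on $S$, but $f+cA^\top A$ is not monotone for any $c$. Fix $\rho>2$ and $\beta>0$. The eigenvalues $\zeta$ of the linear map (3)–(4) are the roots of

$$\big(\rho(\zeta-1)+i\omega\zeta\big)\big(\rho(\zeta-1)^2+\beta(2\zeta-1)\big)=i\zeta^2(\zeta-1).$$

The simple root $\zeta=1$ at $\omega=0$ continues to a root with real part $1+\beta\omega/(1+\rho^2\beta^2)+O(\omega^2)$. Hence, for every such choice of parameters, iterating (3)–(4) can diverge when $\omega$ is small.

## 3 Algorithms and convergence rates

### 3.1 The monotone case

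Fix an integer $J\ge1$ and put

$$\sigma=\frac1{500J^2},\qquad \tau=\frac{\sigma}{2\kappa L},\qquad M=\begin{pmatrix}I&A^\top\\A&I\end{pmatrix}.$$

Then $0\preceq M\preceq2I$. For $u=(x,y)\in\mathcal X\times\mathbb R^m$, let

$$T(u)=\begin{pmatrix}\tau f(x)-A^\top y+\mathcal N(x)\\Ax-b\end{pmatrix}.$$

If $f$ is monotone on $S$, Lemma 2.2 gives

$$(u-u')^\top(v-v')\ge-\sigma(\|v\|+\|v'\|)\|u-u'\|,\quad\forall v\in T(u),\ v'\in T(u'). \tag{7}$$

We need a method that runs for about $2^J$ steps although the defect $\sigma$ is of order $J^{-2}$. We obtain one by pulling each iterate towards those computed $1,2,4,\dots$ steps earlier.

The underlying step is that of Chambolle and Pock [14], written with the matrix $M$ of He and Yuan [15]. Vanishing regularization is a standard way to make residuals small; see [5,16] for the related anchoring technique. Returning towards earlier iterates on more than one time scale also occurs in nested Lookahead [17].

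**The Proposed DM-I**

**Step 0.** Set $j=0$, $u^0=0$ and $v^0=(\tau f(0),-b)\in T(u^0)$.

**Step 1.** Put $\mu=2^{-j}$. Let $H\ge1$ be the least power of two with $JH\mu\ge1$, and set

$$\mathcal H=\{1,2,4,\dots,H\},\quad N=500JH,\quad\lambda=1+\mu+\frac1J\sum_{h\in\mathcal H}\frac1h,\quad g^0=v^0+\mu u^0.$$

Put $u^k=u^0$ for $k<0$.

**Step 2.** For $k=1,\dots,N$, let $k'$ be the largest multiple of $\lfloor\kappa\rfloor$ that is less than $k$, and compute

$$r^k=\Big(1-\frac{2k}N\Big)_+g^0,\qquad (\hat x^k,\hat y^k)=\frac1\lambda\Big(u^{k-1}+\frac1J\sum_{h\in\mathcal H}\frac{u^{k-h}}h+r^k\Big), \tag{8}$$

$$x^k=P_{\mathcal X}\big[\hat x^k-\lambda^{-1}(\tau f(x^{k'})-A^\top y^{k-1})\big], \tag{9}$$

$$y^k=\hat y^k-\lambda^{-1}\big(A(2x^k-x^{k-1})-b\big). \tag{10}$$

**Step 3.** Define

$$d_h^k=\frac{u^k-u^{k-h}}h,\qquad q^k=Md_1^k+\frac1J\sum_{h\in\mathcal H}d_h^k,\qquad \gamma^k=\|q^k\|+\tau L\|x^k-x^{k'}\|.$$

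Choose $k\in(N/2,N]$ minimizing $\gamma^k$, and compute

$$v^k=r^k+e^k-q^k-\mu u^k,\qquad\text{where } e^k=\big(\tau f(x^k)-\tau f(x^{k'}),\,0\big). \tag{11}$$

If $j=J-1$, return $(x^k,y^k/\tau)$. Otherwise replace $(u^0,v^0)$ by $(u^k,v^k)$, increase $j$ by one and go to Step 1.

We call one pass through Steps 1–3 a *stage*. Since $H\le2^j$, the set $\mathcal H$ has at most $J$ elements.

For the analysis, define $v^k$ by (11) for all $1\le k\le N$. For $k\le0$, put $r^k=g^0$ and $v^k=v^0$, and set $d_h^k,q^k,e^k,\gamma^k$ to zero. Then the first equation in (11) holds for every $k\le N$.

In the next three lemmas, (A1)–(A3) hold and $f$ is monotone on $S$. Put $R=2D$. By Lemma 2.1, $u^*=(x^*,\tau y^*)$ satisfies $0\in T(u^*)$ and $\|u^*\|\le R$.

**Lemma 3.1.** In every stage, $v^k\in T(u^k)$ for all $k\le N$. Moreover, every $v\in T(u)$ satisfies

$$\|v\|\le2\big(\mu R+\|v+\mu u\|\big). \tag{12}$$

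**Proof.** For $k\ge1$, equations (8) and (11) give

$$v^k=\lambda\big((\hat x^k,\hat y^k)-u^k\big)-(M-I)(u^k-u^{k-1})+e^k.$$

By (10), the second block is $Ax^k-b$. The first block is

$$\tau f(x^k)-A^\top y^k+\big[\lambda(\hat x^k-x^k)-\tau f(x^{k'})+A^\top y^{k-1}\big],$$

and the bracket belongs to $\mathcal N(x^k)$ by (9). For $k\le0$, the inclusion comes from Step 0 or from the preceding stage.

Next put $B=\mu R+\|v+\mu u\|$. Then $\mu(u-u^*)=-v+z$ with $\|z\|\le B$. Inequality (7) with $(u',v')=(u^*,0)$ gives

$$-\|v\|^2+B\|v\|\ge-\sigma\|v\|(\|v\|+B).$$

Hence $(1-\sigma)\|v\|\le(1+\sigma)B$, which implies (12). ∎

For sequences indexed by the integers $k\le N$, write

$$[a,c]=\frac1N\sum_{k=1}^N(a^k)^\top c^k,\qquad |a|=[a,a]^{1/2},\qquad (Z_ha)^k=a^{k-h},\qquad\Delta_h=I-Z_h.$$

If $a^k=0$ for $k\le0$, then

$$|Z_ha|\le|a|,\qquad\text{and hence}\qquad[\Delta_ha,a]\ge0. \tag{13}$$

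Put $\delta=|d_1|$. Each $d_h$ is an average of shifts of $d_1$, so $|d_h|\le\delta$. The next lemma explains the choice of lags.

**Lemma 3.2.** In every stage,

$$\sum_{h\in\mathcal H}\big[\Delta_h(q+\mu u),\,d_h\big]\ge\frac{\delta^2}J. \tag{14}$$

**Proof.** Differences commute, so $\Delta_hd_l=(h/l)\Delta_ld_h$. Therefore

$$[\Delta_h(q+\mu u),d_h]=h[\Delta_1M^{1/2}d_h,M^{1/2}d_h]+\frac1J\sum_{l\in\mathcal H}\frac hl[\Delta_ld_h,d_h]+\mu h|d_h|^2.$$

Every term on the right is nonnegative by (13).

For $h<H$, keep only the term $l=h$. Since $d_{2h}=\frac12(d_h+Z_hd_h)$, we have $[Z_hd_h,d_h]\le|d_{2h}|^2$, and thus

$$\frac1J[\Delta_hd_h,d_h]\ge\frac1J\big(|d_h|^2-|d_{2h}|^2\big).$$

For $h=H$, keep only $\mu H|d_H|^2\ge|d_H|^2/J$. The sum of these bounds telescopes to $|d_1|^2/J$. ∎

**Lemma 3.3.** The pair selected in Step 3 satisfies

$$\|v^k+\mu u^k\|\le\frac{\mu R}{20}+\frac{\|g^0\|}{10}. \tag{15}$$

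**Proof.** We have $|q|\le3\delta$ and $\|x^k-x^{k'}\|\le\sum_{i=0}^{\lfloor\kappa\rfloor-1}\|d_1^{k-i}\|$. Since $\tau L\kappa=\sigma/2$, it follows that

$$|e|\le\sigma\delta/2,\qquad|\gamma|\le4\delta.$$

By (11),

$$\|v^k+\mu u^k-r^k\|\le\gamma^k,\quad\forall k\le N. \tag{16}$$

Together with (12), this gives $\|v^k\|\le2(\mu R+\|g^0\|+\gamma^k)$. So $|v|$ and all $|Z_hv|$ are at most $2(\mu R+\|g^0\|+4\delta)$.

Apply (7) to the indices $k$ and $k-h$, divide by $h$, and average over $k$. By the Cauchy–Schwarz inequality,

$$-[\Delta_hv,d_h]\le4\sigma\big(\mu R+\|g^0\|+4\delta\big)\delta.$$

We also have

$$[\Delta_he,d_h]\le\sigma\delta^2,\qquad[\Delta_hr,d_h]\le\frac{2h}N\|g^0\|\delta.$$

Substitute $q+\mu u=r+e-v$ into (14) and use $\sum_{h\in\mathcal H}h<2H$. This yields

$$\frac{\delta^2}J\le\frac{4H}N\|g^0\|\delta+J\sigma\big(4\mu R+4\|g^0\|+17\delta\big)\delta.$$

Since $JH/N=J^2\sigma=1/500$, we obtain

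$$483\,\delta\le4\mu R+8\|g^0\|.$$

At the selected index, $r^k=0$ and $\gamma^k\le\sqrt2\,|\gamma|\le6\delta$. Now (16) gives (15). ∎

**Theorem 3.1.** Suppose that (A1)–(A3) hold and $f$ is monotone on $S$. Then DM-I performs at most $2000\cdot2^J$ iterations (8)–(10) and at most $4000\cdot2^J/\kappa+2J$ evaluations of $f$. Its output satisfies

$$\operatorname{res}(x,y)\le12000\,\kappa LD\,J^2\,2^{-J}. \tag{17}$$

In particular, residual $\varepsilon$ is reached with $O(\kappa\Gamma\log^2(2\kappa\Gamma))$ products and projections onto $\mathcal X$, and $O(\Gamma\log^2(2\kappa\Gamma))$ evaluations of $f$.

**Proof.** We show that $\|g^0\|\le4\mu R$ at the start of every stage. In the first stage, $\mu=1$ and

$$\|g^0\|\le\tau\|f(0)\|+\|Ax^*\|\le2\tau LD+D\le R.$$

Suppose the bound holds in some stage, and let $(u,v)$ be the selected pair. By (15) and (12),

$$\|v+\mu u\|\le\mu R/2,\qquad\|v\|\le3\mu R.$$

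Therefore

$$\Big\|v+\frac\mu2u\Big\|\le\frac12\big(\|v+\mu u\|+\|v\|\big)\le4\cdot\frac\mu2R,$$

which is the bound for the next stage.

In the last stage, $\|v\|\le12D\,2^{-J}$. Since $v\in T(u)$ and $\kappa L\le1/\tau$, the residual of the output is at most $\|v\|/\tau$. This proves (17).

Stage $j$ has $N\le500(J+2^{j+1})$ iterations, so the total is at most $500(J^2+2^{J+1})\le2000\cdot2^J$. Each iteration uses one projection and $O(1)$ products. A stage evaluates $f$ at most $\lceil N/\lfloor\kappa\rfloor\rceil+1\le2N/\kappa+2$ times. Finally, the least $J$ for which the right side of (17) is at most $\varepsilon$ satisfies $2^J=O(\kappa\Gamma\log^2(2\kappa\Gamma))$. ∎

### 3.2 The Minty case

The second method combines known ingredients: a quadratic penalty, as in [12], and the relative-error correction of Solodov and Svaiter [18]. Its inner solver is provided by the following result.

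**Lemma 3.4** (Lee, Park and Ryu [19]). There is an absolute constant $C$ with the following property. Let $\psi$ be convex on $\mathbb R^n$ with $\Lambda$-Lipschitz gradient, and let $x^+$ minimize it over $\mathcal X$. For any integer $p\ge1$, FISTA followed by FISTA-G, started at $z$, uses $O(p)$ gradients and projections to produce $\tilde x\in\mathcal X$ and $\xi\in\nabla\psi(\tilde x)+\mathcal N(\tilde x)$ with

$$\|\xi\|\le C\Lambda\|z-x^+\|/p^2.$$

**The Proposed DM-II**

**Step 0.** Set $\beta=73\kappa^2L\Gamma^2$, $p=\lceil\sqrt{2C(4+\beta/L)}\,\rceil$, $x^0=0$ and $k=0$.

**Step 1.** Obtain $\tilde x^k$ and $\xi^k$ from Lemma 3.4 with $z=x^k$ and

$$\psi(x)=f(x^k)^\top x+2L\|x-x^k\|^2+\frac\beta2\|Ax-b\|^2.$$

Put $\tilde y^k=-\beta(A\tilde x^k-b)$ and $d^k=\xi^k+f(\tilde x^k)-f(x^k)+4L(x^k-\tilde x^k)$.

**Step 2.** If $\max\{\|d^k\|,\kappa L\|A\tilde x^k-b\|\}\le\varepsilon$, return $(\tilde x^k,\tilde y^k)$.

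**Step 3.** Set $x^{k+1}=P_{\mathcal X}[x^k-d^k/(8L)]$, increase $k$ by one and go to Step 1.

**Theorem 3.2.** Suppose that (A1)–(A3) hold and $x^*$ satisfies the Minty condition. Then DM-II returns a pair with residual at most $\varepsilon$ within $128\Gamma^2+1$ iterations. It uses $O(\Gamma^2)$ evaluations of $f$ and $O(\kappa\Gamma^3)$ products and projections onto $\mathcal X$.

**Proof.** By construction,

$$d^k\in f(\tilde x^k)-A^\top\tilde y^k+\mathcal N(\tilde x^k), \tag{18}$$

so the stopping test certifies the residual. Write $w=x^k-\tilde x^k$ and $\omega=\kappa L\|A\tilde x^k-b\|$. Assume inductively that $\|x^k-x^*\|\le D$.

Lemma 3.4 gives $\|\xi^k\|\le\frac L2\|x^k-x^+\|$, and strong convexity gives $\|\tilde x^k-x^+\|\le\|\xi^k\|/(4L)$. Hence $\|\xi^k\|\le L\|w\|$ and $\|d^k-4Lw\|\le2L\|w\|$. Squaring the last inequality gives

$$w^\top d^k\ge\frac{\|d^k\|^2}{8L}+\frac{3L}2\|w\|^2. \tag{19}$$

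Let $\bar x=P_S[\tilde x^k]$. By the Minty condition at $\bar x$,

$$\begin{aligned}(\tilde x^k-x^*)^\top f(\tilde x^k)&\ge(\bar x-x^*)^\top(f(\tilde x^k)-f(\bar x))+(\tilde x^k-\bar x)^\top f(\tilde x^k)\\&\ge-\omega\big(D+2\|\tilde x^k-x^*\|\big)\ge-\omega(3D+2\|w\|).\end{aligned}$$

With (18), this gives

$$(\tilde x^k-x^*)^\top d^k\ge\frac{73\Gamma^2\omega^2}L-3D\omega-2\omega\|w\|. \tag{20}$$

Add (19) and (20), and use

$$3D\omega\le\frac{\varepsilon^2}{32L}+\frac{72\Gamma^2\omega^2}L,\qquad2\omega\|w\|\le\frac{3L}2\|w\|^2+\frac{2\omega^2}{3L}.$$

Since $\Gamma\ge1$, we obtain

$$(x^k-x^*)^\top d^k\ge\frac{\|d^k\|^2}{8L}+\frac{\omega^2}{3L}-\frac{\varepsilon^2}{32L}.$$

Consequently,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\frac{\|d^k\|^2}{64L^2}-\frac{\omega^2}{12L^2}+\frac{\varepsilon^2}{128L^2}.$$

Whenever the stopping test fails, the squared distance decreases by at least $\varepsilon^2/(128L^2)$. This completes the induction and bounds the number of iterations. Each iteration uses two evaluations of $f$ and $O(p)=O(\kappa\Gamma)$ products and projections. ∎

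## 4 Lower bounds

In this section, a *method* is a deterministic procedure that knows the dimensions, $\mathcal X$, $b$, $L$, $D$ and $\kappa$. It learns about $A$ and $f$ through three kinds of calls:

- a product $Ax$ or $A^\top y$;
- an evaluation $f(x)$;
- for any $z$ and $\rho>L$, the unique solution $x$ of $z\in f(x)+\rho x+\mathcal N(x)$.

The third kind includes subproblem (3). The queries and the output $(x,y)\in\mathcal X\times\mathbb R^m$ may depend arbitrarily on earlier answers.

We use the resisting-oracle technique of Nemirovsky [20] and a chain with a separable nonconvex term, as in Carmon, Duchi, Hinder and Sidford [21]. Until the chain has been traversed, the Minty inequality holds on $S$ with some slack. We spend that slack on a block in which no approximate zero can be found. This block comes from the following theorem.

**Lemma 4.1** (Benyamini and Sternfeld [22]). There are constants $\ell,c_0>0$ and an $\ell$-Lipschitz map $\Phi$ of the closed unit ball of $\ell_2$ into itself such that $\|\xi-\Phi(\xi)\|\ge c_0$ for every $\xi$ in the ball.

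We extend $\Phi$ to $\ell_2$ by composing it with the projection onto the ball. Both constants are preserved, since this projection is nonexpansive and fixes the values of $\Phi$.

**The instances.** The notation below is independent of Section 3. Let $\kappa\ge5$, let $N\ge\kappa$ be an integer, and put

$$K=2N,\qquad h=K^{-1/2},\qquad\theta=\kappa/5,\qquad\eta=\tfrac12(\theta/K)^{1/3}.$$

Write $x=(a,s,t,w)\in\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R^d$. Let $p_1,\dots,p_K$ and $q_1,\dots,q_K$ be two orthonormal systems in $\mathbb R^d$. Put $a_i=p_i^\top a$ for $1\le i\le K$, and $a_0=h$. Define

$$Ba=a_1q_1+\sum_{i=2}^K(a_i-a_{i-1})q_i,\qquad Ax=\frac{Ba-s}3,\qquad b=\frac h3q_1,$$

$$\mathcal X=\{x:\theta\|s\|\le t\},\qquad x^*=\Big(h\sum_{i=1}^Kp_i,\,0,\,0,\,0\Big).$$

The equation $Ax=b$ says that $s=\sum_{i=1}^K(a_i-a_{i-1})q_i$. Thus $x^*\in S$ and $\|x^*\|=1$.

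Let $U:\mathbb R^d\to\ell_2$ be a linear isometry, and set

$$\Psi(w)=U^*\Phi(Uw),\qquad\varphi(r)=(\min\{r,h-r\})_+,\qquad\chi(a)=\min\Big\{1,\ 8\Big(\sum_{i=1}^K(h/4-a_i)_+^2\Big)^{1/2}\Big\}.$$

The two mappings are

$$f_1(x)=(0,0,1,0),\qquad f_2(x)=\Big(-\sum_{i=1}^K\varphi(a_i)p_i,\ \ 0,\ \ \chi(a),\ \ w-\eta\chi(a)\Psi(w/\eta)\Big).$$

**Lemma 4.2.** For every choice of $p_i,q_i,U$, assumptions (A1)–(A3) hold with $D=1$, with $L=1$ for $f_1$ and $L=18+\ell$ for $f_2$. The mapping $f_1$ is monotone. For $f_2$, the point $x^*$ satisfies the Minty condition and $f_2(x^*)=0$.

**Proof.** Since $\|B\|\le2$, we have $\|A\|\le1$. Given $x\in\mathcal X$, put $r=3(Ax-b)$. Replacing $(s,t)$ by $(s+r,t+\theta\|r\|)$ gives a point of $S$ at distance

$$3\sqrt{1+\theta^2}\,\|Ax-b\|\le\kappa\|Ax-b\|.$$

This proves (A2). The claims for $f_1$ follow because $t\ge0$ on $S$.

The functions $\varphi,\chi,\Psi$ have Lipschitz constants $1,8,\ell$, and $\chi$, $\|\Psi\|$ and $\eta$ are at most $1$. This gives the Lipschitz constant of $f_2$. Direct substitution gives $f_2(x^*)=0$.

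For $x\in S$, put $W=\sum_i\varphi(a_i)(h-a_i)$, a sum of nonnegative terms. Then

$$(x-x^*)^\top f_2(x)\ge W+\chi t+\|w\|^2-\eta\chi\|w\|\ge\chi\,\big(W+t-\eta^2/4\big). \tag{21}$$

It remains to treat the case $\chi>0$. Let $j$ be the first index with $a_j<h/4$, and let $i\ge0$ be the last index before $j$ with $a_i>3h/4$. Put $l=j-i$. The $l-1$ intermediate coordinates lie in $[h/4,3h/4]$, and each contributes at least $h^2/16$ to $W$. By the Cauchy–Schwarz inequality, $\|s\|\ge h/(2\sqrt l)$. Hence

$$W+t\ge\frac{(l-1)h^2}{16}+\frac{\theta h}{2\sqrt l}.$$

Let $\nu=(\theta/h)^{2/3}\ge1$. If $l>2\nu$, the first term is at least $\nu h^2/16$. Otherwise the second is at least $\nu h^2/(2\sqrt2)$. Since $\nu h^2/16=\eta^2/4$, the right side of (21) is nonnegative. ∎

**Lemma 4.3.** Suppose that a method makes at most $Q$ calls, of which at most $N$ are products, and let $d=K+2Q+2$. For either mapping, $p_i,q_i,U$ can be chosen so that the output satisfies

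$$a_i=0\quad(N<i\le K),\qquad\|w-\eta\Psi(w/\eta)\|\ge c_0\eta. \tag{22}$$

**Proof.** We fix the data while answering the calls. After $j$ products, $p_1,\dots,p_j$ and $q_1,\dots,q_{j+1}$ have been fixed, and $U$ is defined on a subspace of $\mathbb R^d$.

Every $p_i$ is chosen orthogonal to the $a$-blocks of all queries received before it is fixed. Likewise, every $q_i$ is chosen orthogonal to all queries $y$ received before it is fixed. We check that no answer depends on later choices. Calls involving $f_1$ do not depend on the data at all.

*Products.* A query has $a_i=0$ for $i>j$, or $q_i^\top y=0$ for $i>j+1$. So $Ba$ involves only $q_1,\dots,q_{j+1}$, and $B^\top y$ involves only $p_1,\dots,p_{j+1}$. Fix $p_{j+1}$ and $q_{j+2}$, and answer.

*Evaluations of $f_2$.* Since $a_i=0$ for $i>j$ and $\varphi(0)=0$, the first block and $\chi(a)$ are determined. Extend $U$ isometrically so that its domain contains $w$, and then so that its range contains $\Phi(Uw/\eta)$. This determines $\Psi(w/\eta)$ and ensures that

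$$\|w-\eta\Psi(w/\eta)\|=\eta\,\|Uw/\eta-\Phi(Uw/\eta)\|\ge c_0\eta.$$

*Subproblems for $f_2$.* Let $z=(z_a,z_s,z_t,z_w)$. Each equation $\rho a_i-\varphi(a_i)=p_i^\top z_a$ has a unique solution, which is zero for $i>j$. Therefore

$$a=\frac1\rho\Big(z_a+\sum_{i\le j}\varphi(a_i)p_i\Big)$$

and $\chi=\chi(a)$ are determined. The pair $(s,t)$ is the projection of $(z_s,z_t-\chi)/\rho$ onto the cone $\{\theta\|s\|\le t\}$.

Extend $U$ to $z_w$. Since $\rho>\ell$, the contraction principle gives $\xi\in\ell_2$ with

$$(1+\rho)\xi-\eta\chi\Phi(\xi/\eta)=Uz_w.$$

Extend $U$ so that $\xi=Uw$ for some $w$. Applying $U^*$ shows that $w$ solves the last block, however $U$ is completed.

Finally, treat the output as one more evaluation of $f_2$, and complete the data. There are at most $Q+1$ queries, and each adds at most two dimensions to the domain of $U$. Thus $d$ is large enough for all these choices, and (22) holds. ∎

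**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $L,D>0$ and $N\ge\kappa\ge5$. Consider a deterministic method that makes at most $N$ products, and whose total number of calls is bounded independently of the dimension. Then:

(1) On some instance satisfying (A1)–(A3) with $f$ monotone, its output has

$$\operatorname{res}(x,y)\ge c\,LD\,\kappa/N.$$

(2) On some instance satisfying (A1)–(A3) and the Minty condition at $x^*$, its output has

$$\operatorname{dist}\big(0,f(x)-A^\top y+\mathcal N(x)\big)\ge c\,LD\,(\kappa/N)^{1/3}.$$

Hence, once $\Gamma$ exceeds an absolute constant, guaranteeing residual $\varepsilon$ requires $\Omega(\kappa\Gamma)$ products in the first class and $\Omega(\kappa\Gamma^3)$ in the second.

**Proof.** By rescaling $x$, $b$ and $f$, it suffices to treat the values of $L$ and $D$ in Lemma 4.2. Choose the data by Lemma 4.3.

(1) Use $f_1$, and suppose that $\varepsilon_0=\operatorname{res}(x,y)<\kappa/(90K)$. Put $s'=Ba-hq_1$. Since $a_K=0$, the coordinates of $s'$ along the $q_i$ sum to $-h$, so $\|s'\|\ge1/K$. Also,

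$$\|s-s'\|=3\|Ax-b\|\le3\varepsilon_0/\kappa\le\|s'\|/2.$$

Thus $s\ne0$, and its projection onto the span of the $q_i$ has norm at least $\|s\|/3$. On that span, the inverse of $B^\top$ is a triangular matrix of ones, whose norm is at most $K$. Hence $\|B^\top s\|\ge\|s\|/(3K)$.

Every element of $\mathcal N(x)$ has the form $\lambda(0,\theta s/\|s\|,-1,0)$ with $\lambda\ge0$. So, for some such $\lambda$,

$$\|B^\top y/3\|\le\varepsilon_0,\qquad\big\|y/3+\lambda\theta s/\|s\|\big\|\le\varepsilon_0,\qquad|1-\lambda|\le\varepsilon_0.$$

It follows that $\lambda\ge1/2$ and

$$3\varepsilon_0\ge\lambda\theta\,\frac{\|B^\top s\|}{\|s\|}\ge\frac\theta{6K}.$$

This contradicts $\varepsilon_0<\kappa/(90K)$.

(2) Use $f_2$. By (22), at least half of the $a_i$ vanish, so $\chi(a)=1$. Neither $A$ nor $\mathcal X$ involves $w$. Thus every element of $f_2(x)-A^\top y+\mathcal N(x)$ has last block $w-\eta\Psi(w/\eta)$. By (22), its norm is at least

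$$c_0\eta=\frac{c_0}2\Big(\frac{\kappa}{10N}\Big)^{1/3}.\qquad∎$$

**Remark 4.1.** Part (2) places no feasibility requirement on the output, so it does not depend on the weight in (5). Moreover, $f_2(x^*)=0$, so $(x-x^*)^\top(f_2(x)-f_2(x^*))\ge0$ on $S$. This is the inequality that the descent estimates of [1] use on $\mathcal X$. When it holds only on $S$, the cubic bound cannot be avoided.

## 5 Conclusions

For Lipschitz variational inequalities with linear equality constraints and a linear error bound, monotonicity on the feasible set is enough for decomposition to attain the optimal rate, up to a squared logarithm. Under the Minty condition, the dimension-free deterministic complexity is $\Theta(\kappa(LD/\varepsilon)^3)$ products, for $\kappa\ge5$ and small $\varepsilon$. In that class, no deterministic correction of (3)–(4) recovers the quadratic bound available with projections onto $S$.

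The constants have not been optimized, and we report no numerical experiments. It remains open whether the logarithmic factor in Theorem 3.1 can be removed, and whether the cubic lower bound extends to randomized methods or to pseudomonotone mappings.
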